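# One ordering suffices for consistency of the Continual Reassessment Method in combination trials under a perturbed working model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Partial Ordering Continual Reassessment Method (POCRM) deals with the unknown toxicity ordering of drug combinations by choosing from a list of complete orderings. Current guidance asks this list to contain, for every possible scenario, an ordering that places the maximum tolerated combination (MTC) correctly. Such lists grow exponentially with the number of dose levels. We prove that one arbitrary ordering is enough if the working model is changed. We construct a one-parameter model by perturbing the power model with a finely spaced skeleton. Under it, the ordinary likelihood CRM settles on an MTC with probability one, for any number of agents and of MTCs. This holds in every monotone scenario in which some combinations attain the target toxicity and the others miss it by a given margin. The perturbation can be arbitrarily small relative to the spacing, but it makes the log-likelihood non-concave. Under a concave model, a single incorrect ordering fails for every skeleton. The same guarantee holds for the power model itself with $2k-2$ skeletons on one ordering of the $k$ combinations, if the parameter is confined to a short interval. If the spacing depends on the planned sample size, the probability of correct selection tends to one without a known margin. All results are asymptotic and concern designs without escalation restrictions.

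*Keywords:* Combination trials, Consistency, Continual reassessment method, Ordering specification.

## 1 Introduction

The Continual Reassessment Method (CRM) of O'Quigley et al. (1990) fits a one-parameter model to the accumulated toxicity data. It then treats the next patient at the dose whose fitted toxicity is nearest to a target toxicity level (TTL). The model does not have to be true. Shen and O'Quigley (1996) proved consistency under misspecification, Cheung and Chappell (2002) conjectured that weaker conditions suffice, and Azriel (2012) proved their conjecture. These results assume that the doses are correctly ordered.

When several agents are escalated together, only a partial ordering is known. The Partial Ordering CRM (POCRM) of Wages et al. (2011) therefore fits the CRM under several complete orderings and follows the one best supported by the data. Wages and Conaway (2013) recommended six orderings for dual-agent trials. Chen and Mozgunov (2024) found that this choice can be inconsistent. They proposed to include, for each scenario, a member of its *correct ordering group*: an ordering that puts the less toxic combinations before the maximum tolerated combination (MTC) and the more toxic ones after it.

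Two difficulties remain. First, the number of orderings needed to cover all scenarios grows exponentially. Second, their sufficient conditions also contain likelihood inequalities that depend on the true toxicities, so the skeleton is amended scenario by scenario. They leave open how to proceed when the orderings are too numerous to list.

We ask whether a likelihood CRM needs a correct ordering at all, and show that this depends on the working model. Our results are as follows.

1. With one ordering and a concave log-likelihood, membership of the correct group is necessary for consistency in single-MTC scenarios, whatever the skeleton (Proposition 1).
2. After an explicit perturbation of the power model with a fine skeleton, the CRM on **any one ordering** settles almost surely on an MTC (Theorem 2). One model serves all monotone scenarios in which some combinations are at the TTL and the others are at least a given distance $\Delta$ from it.
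3. The same holds for the power model with $2k-2$ skeletons on one ordering and a short parameter interval (Theorem 3). This version satisfies the three usual assumptions on working models.
4. If the spacing depends on the planned sample size, the probability of correct selection (PCS) tends to one in every monotone scenario with a combination at the TTL (Theorem 6).

Convergence results for combination trials are available for interval designs (Lin and Yin, 2017; see also Oron et al., 2009) and semiparametric designs (Clertant et al., 2022). Those methods allow a separate toxicity parameter for each combination. To our knowledge, Theorem 2 is the first such guarantee for a one-parameter CRM with a wrong ordering.

Several earlier ideas are related to ours. Yin and Yuan (2009) use several skeletons on one ordering. Kumar and Becker (1982) remove the false limits of an adaptive controller by biasing the likelihood criterion, whereas we keep the criterion and alter the model. Slivkins et al. (2025) characterise when greedy allocation succeeds under correctly specified models. Banerjee and Gopalan (2023) show that misspecified models, including curved one-dimensional ones, can suffice for bandit algorithms that explore. The designs below have no randomisation and no separate exploration step.

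## 2 Motivating setting

Consider scenario 5 of Chen and Mozgunov (2024), a $3\times3$ trial with TTL $0.30$. None of the six orderings of Wages and Conaway (2013) is in its correct group. Table 1 arranges the combinations row by row, with $\tilde d_{i,j}$ denoting level $i$ of drug A and level $j$ of drug B.

| Label | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Combination | $\tilde d_{1,1}$ | $\tilde d_{2,1}$ | $\tilde d_{3,1}$ | $\tilde d_{1,2}$ | $\tilde d_{2,2}$ | $\tilde d_{3,2}$ | $\tilde d_{1,3}$ | $\tilde d_{2,3}$ | $\tilde d_{3,3}$ |
| Toxicity | 0.15 | 0.20 | 0.35 | 0.25 | **0.30** | 0.40 | 0.45 | 0.50 | 0.55 |

*Table 1: An incorrect ordering. The MTC is in bold.*

Along this ordering, the toxicity crosses the TTL between labels 2 and 3, before the MTC is reached. The usual CRM can alternate between these two labels forever.

Patients keep accumulating at label 3 in that case, and their toxicity rate visibly differs from the TTL. We will build a model in which such a discrepancy, *of either sign*, raises the likelihood of parameter values that recommend label 4. A discrepancy at label 4 does the same for label 5. At the MTC there is no systematic discrepancy to pass on.

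## 3 Background

### 3.1 The CRM on a fixed ordering

Take $k\ge3$ combinations of any number of agents. Fix a complete ordering and label the combinations $1,\dots,k$ along it. Let $R_x\in(0,1)$ be the probability of a dose-limiting toxicity (DLT) at combination $x$, and let $\theta_0\in(0,1)$ be the TTL. An MTC is a combination with $R_x=\theta_0$.

Patients enter one at a time. Patient $n$ receives $X_n$ and, given the past, has outcome $Y_n\sim\mathrm{Bernoulli}(R_{X_n})$. Stage 1 follows any fixed rule, treats at least one patient and ends after an almost surely finite time. In stage 2, for a working model $\psi(x,a)$ with $a\in\mathcal A$, the estimate $\hat a_n$ is a global maximiser of

$$\ell_n(a)=\sum_{i=1}^n\big[Y_i\log\psi(X_i,a)+(1-Y_i)\log\{1-\psi(X_i,a)\}\big].$$

The next combination $X_{n+1}$ minimises $|\psi(x,\hat a_n)-\theta_0|$ over all $x$. Ties are resolved by a fixed rule. A trial of $N$ patients selects $X_{N+1}$.

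### 3.2 Assumptions on working models and scenarios

The usual assumptions on the working model (Shen and O'Quigley, 1996; Chen and Mozgunov, 2024) are:

- **(M1)** $\psi$ is strictly increasing in $x$. It is continuous and strictly monotone in $a$, in the same direction for all $x$.
- **(M2)** For each $x$ and $t\in(0,1)$, the derivative in $a$ of $t\log\psi+(1-t)\log(1-\psi)$ is continuous and strictly monotone.
- **(M3)** $\mathcal A$ is a finite closed interval.

The only form of monotonicity that we need from the scenario is

$$R_1\le R_x\le R_k\qquad\text{for all }x. \tag{1}$$

On a grid where toxicity increases with each agent, every complete ordering begins at the lowest combination and ends at the highest. Hence (1) holds for **every** complete ordering.

**Definition 1 (Separated scenarios).** For $0\le\eta<\Delta$, let $Z=\{x:|R_x-\theta_0|\le\eta\}$. The class $\mathcal R(\eta,\Delta)$ consists of the scenarios satisfying (1) for which $Z\neq\emptyset$ and $|R_x-\theta_0|\ge\Delta$ for all $x\notin Z$.

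The tolerance $\eta$ allows a combination to count as an MTC when it is very close to the TTL.

### 3.3 The POCRM and correct ordering groups

The POCRM has several working models with positive prior probabilities. It selects the model with the largest sum of maximised log-likelihood and log prior probability, and allocates as the CRM does under that model. Ordinarily, the models arise by permuting one skeleton according to different orderings.

In a scenario with a single MTC $z$, an ordering is in the correct group if $R_x<\theta_0$ for $x<z$ and $R_x>\theta_0$ for $x>z$.

On an $r\times c$ grid, the set of combinations below the TTL can be any of the $\binom{r+c}{r}-1$ proper down-sets. Each ordering is correct for only $rc$ of these. Covering every correct group therefore takes at least $\{\binom{r+c}{r}-1\}/(rc)$ orderings.

## 4 Consistency under a single ordering

We first show that concave models need a correct ordering, and then give two designs that do not. All proofs are in the Supplementary Materials at the end of the paper.

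### 4.1 Concave working models

Call a working model *concave* if it satisfies (M1), (M3) and the following conditions:

- it is twice continuously differentiable in $a$, with $\partial_a\psi<0$;
- both $\log\psi$ and $\log(1-\psi)$ have negative second derivative in $a$;
- for each $x$, the equation $\psi(x,a)=\theta_0$ has a solution in $\mathcal A$.

The second condition is a strong form of (M2). The power model $\alpha_x^{\exp(a)}$ is concave for every increasing skeleton $\alpha$ and every sufficiently wide $\mathcal A$.

**Proposition 1 (Concave models need a correct ordering).** *Suppose that the scenario satisfies (1) and has a single MTC, and that the ordering is not in its correct group. Under a concave working model, the CRM has positive probability of allocating the MTC only finitely often.*

### 4.2 The perturbed power model

Write $F(u)=\theta_0^{\exp(-u)}$. For a spacing $h>0$, the function $F\{h(x-a)\}$ is the power model with a skeleton equally spaced on the log-log scale, as in Lee and Cheung (2009). Combination $x$ has fitted toxicity $\theta_0$ at $a=x$. By concavity, restricting $a$ to $[1,k]$ changes no allocation under this model.

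Let $e_x$ be the $x$th unit vector of $\mathbb R^k$. For an amplitude $\rho>0$, put $\rho_0=\rho/(100k^3)$ and

$$f_1=f_k=0,\qquad f_2=\rho_0(e_k-e_1),\qquad f_j=\rho\,e_{j-1}\quad(3\le j\le k-1). \tag{2}$$

Let $g(t)=\sin^3(5\pi t)$ for $|t|\le1/5$, and $g(t)=0$ otherwise.

**Definition 2 (Design A).** Design A is the CRM of Section 3.1 with $\mathcal A=[1,k]$ and

$$\psi(x,a)=F\Big[h\Big\{x-a+\sum_{j=1}^k g(a-j)f_j(x)\Big\}\Big].$$

Each curve $a\mapsto\psi(x,a)$ carries at most one small ripple. Since $|g|\le1$ and $|g'|\le20$, the expression in braces differs from $x-a$ by at most $\rho$, and its derivative differs from $-1$ by at most $20\rho$. Thus (M1) and (M3) hold when $\rho<1/20$. Only (M2) is given up.

**Theorem 2 (One ordering suffices).** *There is a constant $c_0\in(0,1/20)$, depending only on $\theta_0$, with the following property. Let $k\ge3$, $0<\Delta<1$ and*

$$0<\rho\le c_0,\qquad 0<h\le c_0\,\rho\,\Delta\,k^{-9},\qquad \eta=c_0h. \tag{3}$$

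*Then, under Design A and every scenario in $\mathcal R(\eta,\Delta)$, with probability one there is $z\in Z$ such that $X_n=z$ for all sufficiently large $n$.*

In particular, only finitely many patients are ever treated outside $Z$, and the probability of selecting a member of $Z$ tends to one. Specifying the design requires only $k$, $\theta_0$ and $\Delta$.

For example, all 19 scenarios of Chen and Mozgunov (2024) have margin $\Delta=0.05$. One working model is consistent under all of them, whichever of the 42 orderings of the $3\times3$ grid is used. As only (1) is assumed, the theorem also covers failures of monotonicity among the intermediate combinations.

### 4.3 Several skeletons on one ordering

The ripples can be replaced by model selection.

**Definition 3 (Design B).** For $j=1,\dots,k$ and $\gamma=\pm1$, define the skeleton

$$\alpha^{(j,\gamma)}_x=F\big[h\{x-j+\gamma f_j(x)\}\big].$$

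Design B applies the selection rule of Section 3.3, with any positive prior probabilities, to the power models $\{\alpha_x^{(j,\gamma)}\}^{s}$ with $s\in[e^{-h/5},e^{h/5}]$.

There are $2k-2$ distinct skeletons, all increasing along the same ordering. Each model satisfies (M1), (M2) and (M3). The parameter interval is so short that each model can recommend only its own combination $j$.

**Theorem 3 (Linearly many power models suffice).** *Under (3), the conclusion of Theorem 2 holds for Design B.*

### 4.4 Reaching and keeping the MTC

Both theorems follow from two lemmas. In each, (3) holds, the scenario is in $\mathcal R(\eta,\Delta)$, and the design is A or B.

**Lemma 4 (Reaching an MTC).** *With probability one, $X_n\in Z$ infinitely often.*

**Lemma 5 (Keeping an MTC).** *There is $p>0$, depending on the design and the scenario, with the following property. Given any history at which stage 2 allocates some $z\in Z$, the conditional probability that all but finitely many patients receive $z$ is at least $p$.*

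The mechanism behind Lemma 4 is as follows. Let $w_x$ be the number of patients at $x$ multiplied by $R_x-\theta_0$. For small $h$, the log-likelihood is close to a straight line in $a$, with a bump near each interior label $j$. For $j\ge3$, the height of the bump is proportional to $|w_{j-1}|$.

A combination that accumulates patients therefore raises the bump of its successor, which limits its own share of the trial. If no MTC is visited, this forces most of the total discrepancy onto the two extreme combinations. But the extremes are allocated only to cancel a slope created by the other combinations, so they cannot carry most of it.

## 5 Calibration of model parameters

Condition (3) uses a lower bound $\Delta$ on the distance from the TTL to the other combinations. This bound is not needed if the spacing may depend on the planned sample size.

**Theorem 6 (No known margin).** *Fix $k\ge3$, $\theta_0$ and $0<\rho\le c_0$. For each of Designs A and B, there is a sequence $h(N)\to0$ with the following property. If the trial of $N$ patients uses spacing $h(N)$, then*

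$$\Pr(R_{X_{N+1}}=\theta_0)\to1\qquad\text{as }N\to\infty$$

*in every scenario that satisfies (1) and has at least one MTC.*

The sequence does not depend on the scenario or the ordering. It is obtained by a compactness argument, which gives no explicit rate.

## 6 Discussion

A one-parameter CRM does not need a correct ordering in order to be consistent. Proposition 1 confirms the correct-group requirement for a single concave model. Theorem 2 shows that, for a fine skeleton, an arbitrarily small relative perturbation removes the requirement in all separated scenarios at once. No orderings have to be listed, however many agents are combined, and no condition has to be checked scenario by scenario.

These results establish what is possible, and the designs are not proposed for clinical use as they stand. The spacing in (3) is far below the values used in practice, and we have not optimised the exponent. The proofs let the allocation jump to any combination, including the highest. We give no bound on the settling time and make no claim about small samples. Scenarios with no combination within $\eta$ of the TTL are not covered.

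Two questions remain. The first is whether a comparable guarantee holds with practical spacings and escalation restrictions. The second is whether polynomially many power models suffice when the parameter is unrestricted. Theorem 3 does not answer this, because its proof uses the short interval.

## Supplementary Materials

### S1 Common notation

Constants implied by $O(\cdot)$ depend only on $\theta_0$. We take $c_0$ small enough for the finitely many estimates below. By (3), each of $\rho$, $hk$ and $\eta/h$ is at most $c_0$, and $\eta<\Delta$.

Let $[a]$ be an integer nearest to $a$. Both designs fit the probabilities

$$F\{h\,v_x(\xi)\},\qquad v_x(\xi)=x-a+\gamma f_{[a]}(x),\qquad \xi=(a,\gamma)\in\Xi.$$

- In Design A, $\Xi$ consists of the points with $a\in[1,k]$ and $\gamma=g(a-[a])$.
- In Design B, it consists of the points with $\gamma=\pm1$ and $|a-j|\le1/5$ for some $j\in\{1,\dots,k\}$. Here $a=j+h^{-1}\log s$.

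In both cases $|v_x|\le k$ and $|\gamma|\le1$, and $\gamma=0$ unless $a$ is within $1/5$ of an integer. The estimate maximises $\ell_n(\xi)+\pi(\xi)$, where $\pi=0$ in Design A and $\pi$ is the log prior probability in Design B.

We have $|F(hv_x)-\theta_0|=F'(0)h|v_x|\{1+O(hk)\}$. If $j$ is recommended at $\xi$, comparing it with $[a]$ gives $|a-j|\le(1/2+\rho)\{1+O(hk)\}+\rho$. Hence

$$j\text{ is recommended at }\xi\quad\Longrightarrow\quad|a-j|\le0.55. \tag{4}$$

Two consequences will be used. If $|a-j|<0.45$, then $j$ is the only possible recommendation. If $j$ is recommended, then $\gamma f_{[a]}=\gamma f_j$.

Finally, let $L(y,u)=y\log F(u)+(1-y)\log\{1-F(u)\}$ and $\lambda(u)=F'(u)/[F(u)\{1-F(u)\}]$. Then

$$\partial_uL=\lambda(u)\{y-F(u)\},\qquad \partial_u^2L=\lambda'(u)\{y-F(u)\}-\lambda(u)F'(u). \tag{5}$$

With $\omega=e^{-u}\log(1/\theta_0)$, we have $\partial_uL(1,u)=\omega$ and $\partial_uL(0,u)=-\omega/(e^\omega-1)$. Both have negative derivative in $u$, so $L(1,\cdot)$ and $L(0,\cdot)$ are strictly concave.

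### S2 Proof of Lemma 4

By the strong law for martingales with bounded increments, almost surely

$$\sum_{i\le n}1\{X_i=x\}(Y_i-R_x)=o(n)\qquad\text{for every }x.$$

Fix a sample path on which this holds and stage 1 ends. Suppose, for a contradiction, that $Z$ is allocated only finitely often.

Let $N_x$ be the number of the first $n$ patients treated at $x$. Suppressing $n$, put

$$w_x=(R_x-\theta_0)N_x,\qquad T=\sum_xw_x,\qquad W=\sum_x|w_x|,\qquad B_j=|w\cdot f_j|.$$

Then $W$ is non-decreasing and $\liminf W/n\ge\Delta$. By (2),

$$B_1=B_k=0,\qquad B_2=\rho_0|w_k-w_1|,\qquad B_j=\rho|w_{j-1}|\quad(3\le j\le k-1).$$

Taylor's theorem and (5) give, uniformly in $\xi\in\Xi$,

$$\frac{\ell_n(\xi)+\pi(\xi)}{\lambda(0)h}=K_n-aT+\gamma\,w\cdot f_{[a]}+O(hk^2n)+o(n),$$

where $K_n$ does not depend on $\xi$. Set

$$\varepsilon=\frac{\rho_0}{100k^4}=\frac{\rho}{10^4k^7}.$$

By (3), $hk^2\le10^4c_0\varepsilon\Delta$. For $c_0$ small, the two error terms together are therefore at most $\varepsilon W/2$ in absolute value for all large $n$.

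For each $i$ there is a point $(b_i,\gamma)\in\Xi$ with $|b_i-i|\le1/5$ and $\gamma\,w\cdot f_i=B_i$. We take $b_1=1$ and $b_k=k$.

Suppose that $n$ is large and $X_{n+1}=j$, and let $\hat a$ be the first coordinate of the estimate. Comparing the estimate with these points yields

$$B_j-\hat aT\ \ge\ B_i-b_iT-\varepsilon W\qquad(i=1,\dots,k). \tag{6}$$

The cases $i=1$ and $i=k$ read

$$(\hat a-1)T\le B_j+\varepsilon W,\qquad(\hat a-k)T\le B_j+\varepsilon W. \tag{7}$$

If $\hat a=\mu b_i+(1-\mu)b_l$ with $l\in\{1,k\}$ and $0\le\mu\le1$, the corresponding average of two cases of (6) eliminates $T$:

$$\mu B_i\le B_j+\varepsilon W. \tag{8}$$

**Step 1: neither extreme combination is in $Z$.** Suppose $1\in Z$. By (1), every $x\notin Z$ then has $R_x\ge\theta_0+\Delta$, so $T/W\to1$. As $B_j\le\rho W$, (7) gives $\hat a\le1+\rho+\varepsilon+o(1)$. By (4), combination 1 is allocated for all large $n$, a contradiction. The case $k\in Z$ is symmetric.

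Thus $R_1\le\theta_0-\Delta$ and $R_k\ge\theta_0+\Delta$, so $B_2=\rho_0(|w_1|+|w_k|)$. Fix $z\in Z$, noting that $2\le z\le k-1$.

**Step 2: combinations $2,\dots,k-2$ carry little of $W$.** Let $\beta_j=\limsup B_j/W$ and $\kappa_j=(j+\frac12)/(j-\frac32)$. We claim that

$$\beta_{j+1}\le\kappa_j(\beta_j+\varepsilon)\qquad(2\le j\le k-2). \tag{9}$$

When $X_{n+1}=j$, the value $\hat a$ lies between $1$ and $b_{j+1}$. So (8) applies with $i=j+1$, $l=1$ and

$$\mu=\frac{\hat a-1}{b_{j+1}-1}\ge\frac{j-1.55}{j+0.2}\ge\frac1{\kappa_j}.$$

At all such large $n$, therefore, $B_{j+1}/W\le\kappa_j(B_j/W+\varepsilon)$. The quantity $B_{j+1}=\rho|w_j|$ changes only when $j$ is allocated, and then by at most 1. Since $W$ is non-decreasing and tends to infinity, (9) follows. If $j$ is allocated only finitely often, then $\beta_{j+1}=0$ and (9) is immediate.

Each $\kappa_j$ exceeds 1, and $\prod_{j=2}^J\kappa_j=\frac43(J^2-\frac14)$. Iterating (9) gives

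$$\beta_j\le2k^2(\beta_i+k\varepsilon)\qquad(2\le i\le j\le k-1). \tag{10}$$

Take $i=2$, and use $\beta_2\le\rho_0$ and $k\varepsilon\le\rho_0$. We obtain

$$\limsup\frac1W\sum_{x=2}^{k-2}|w_x|\le\frac{4k^3\rho_0}{\rho}=0.04. \tag{11}$$

**Step 3: combination $k-1$ carries little of $W$.** We show that

$$\limsup|w_{k-1}|/W\le0.13. \tag{12}$$

This is immediate if $z=k-1$. Otherwise $2\le z\le k-2$, so $k\ge4$. As $w_z$ is bounded, $\beta_{z+1}=0$, and (10) gives $\beta_{k-1}\le2k^3\varepsilon$. Hence $B_{k-1}+\varepsilon W\le3k^3\varepsilon W$ for large $n$.

Consider a large $n$ with $X_{n+1}=k-1$. Both $\hat a-1$ and $k-\hat a$ are at least $0.45$, so (7) gives

$$|T|\le7k^3\varepsilon W\le0.01W.$$

Moreover, $\hat a\ge2.45>b_2$. Apply (8) with $i=2$, $l=k$ and $\mu=(k-\hat a)/(k-b_2)\ge0.45/k$. This gives $B_2\le7k^4\varepsilon W=0.07\rho_0W$, that is,

$$|w_1|+|w_k|\le0.07W.$$

With (11), these bounds imply $|w_{k-1}|\le|T|+\sum_{x\ne k-1}|w_x|\le0.13W$. As in Step 2, a bound at the times when $k-1$ is allocated gives the bound on the limit superior. This proves (12).

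**Step 4: the extremes cannot carry the rest.** By (11) and (12), $|w_1|+|w_k|\ge0.8W$ for all large $n$. Hence $B_2-\varepsilon W\ge\rho_0W/2$.

If $X_{n+1}\in\{1,k\}$, then (6) with $i=2$ gives

$$(b_2-\hat a)T\ge\rho_0W/2.$$

Here $|b_2-\hat a|\le k$. By (4), $b_2-\hat a$ is positive when $X_{n+1}=1$ and negative when $X_{n+1}=k$. For large $n$, combination 1 is thus allocated only when $T\ge1$, and combination $k$ only when $T\le-1$.

Since $R_1<\theta_0<R_k$, each late allocation to $x\in\{1,k\}$ reduces $|T|$ by exactly $|R_x-\theta_0|$. An allocation to any other $x$ increases $|T|$ by at most $|R_x-\theta_0|$. For a finite constant $C$ depending on the path,

$$0\le|T|\le C+\sum_{x=2}^{k-1}|w_x|-|w_1|-|w_k|\le C-0.6W$$

for all large $n$. This contradicts $W\to\infty$. ∎

### S3 Proof of Lemma 5

Fix a history of length $n\ge1$ whose estimate $\xi_0=(a_0,\gamma_0)$ recommends $z\in Z$. Put $q_x=F\{h(x-z)\}$, so that $q_z=\theta_0$. Among the next $m\ge1$ patients, let $m_x$ be the number treated at $x$ and $y_x$ the number of their DLTs. Define

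$$D_m=\sum_x|y_x-m_xq_x|.$$

**Claim.** *If $D_m\le3\eta m$, then $X_{n+m+1}=z$, whatever combinations these $m$ patients received.*

Let $G=\ell_{n+m}-\ell_n$. Let $G^*$ be the log-likelihood of the $m$ new outcomes under the probabilities $q_x$. For $\xi=(a,\gamma)$, put $t=|a-z|$ and $\delta_x=v_x(\xi)-(x-z)$. Then $|\delta_x|$ differs from $t$ by at most $\rho$.

Expand the contribution of combination $x$ to second order about $u=h(x-z)$. Write $I=\lambda(0)F'(0)$. By (5), its first derivative at that point is $O(|y_x-m_xq_x|)$. Its second derivative at any intermediate point is

$$-Im_x\{1+O(hk)\}+O(|y_x-m_xq_x|).$$

As $h|\delta_x|\le1$, it follows that

$$G(\xi)-G^*=-\frac{Ih^2}{2}\{1+O(hk)\}\sum_xm_x\delta_x^2+O\{hD_m(1+t)\}.$$

Put $Q(\xi)=2\{G^*-G(\xi)\}/(Ih^2m)$. Since $D_m\le3c_0hm$, we have $Q-t^2=O(c_0)(1+t^2)$. For $c_0$ small,

$$|Q(\xi)-t^2|\le(1+t^2)/100. \tag{13}$$

The same calculation applies to the unperturbed model, with $\gamma=0$ and any $a\in[0,k+1]$.

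Let $\xi_1=(a_1,\gamma_1)$ be the estimate at time $n+m$, and put $t_i=|a_i-z|$. Adding the optimality inequalities for $\xi_0$ and $\xi_1$ gives $G(\xi_1)\ge G(\xi_0)$. By (13),

$$t_1^2\le(1.01\,t_0^2+0.02)/0.99. \tag{14}$$

If $t_0\le1/4$, then $t_1<0.3$, and the claim follows from (4). This covers Design B, in which $t_0\le1/5$.

It remains to consider Design A with $1/4<t_0\le0.55$. Now (14) gives $t_1<0.6$, and by (4) we may assume $t_1\ge0.45$. Both $a_0$ and $a_1$ are then more than $1/5$ from every integer. They are interior points of $\mathcal A$, and the perturbation vanishes near each of them.

Use the superscript $\circ$ for log-likelihoods under the unperturbed model, which are strictly concave on $\mathbb R$. The points $a_0$ and $a_1$ are stationary for $\ell_n^\circ$ and $\ell_{n+m}^\circ=\ell_n^\circ+G^\circ$, respectively. They are therefore the unique maximisers of these functions.

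By (13), $G^\circ(z)>G^\circ(z\pm1/4)$. So $G^\circ$ has its maximiser $a^*$ in $(z-1/4,z+1/4)$, and $a^*\ne a_0$. The maximiser $a_1$ of the sum lies strictly between $a^*$ and $a_0$. As $t_1\ge0.45$, it lies strictly between $z$ and $a_0$.

Suppose $z<a_1<a_0$; the other case is symmetric. By (4), only $z$ or $z+1$ can be recommended at $a_1$. Since $\psi$ decreases in $a$ and $z$ was recommended at $a_0$,

$$0<\theta_0-\psi(z,a_1)<\theta_0-\psi(z,a_0)\le\psi(z+1,a_0)-\theta_0<\psi(z+1,a_1)-\theta_0.$$

Thus $z$ is recommended, which proves the claim.

We now bound the probability of staying at $z$. By the strong law, there is a constant $K$ such that, for each $z\in Z$, the partial sums $S_i$ of independent Bernoulli$(R_z)$ variables satisfy

$$|S_i-iR_z|\le K+\eta i\qquad\text{for all }i \tag{15}$$

with probability at least $1/2$. Fix an integer $M\ge(k+K)/\eta$, and let $\sigma=\min_x\min(R_x,1-R_x)>0$.

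Prescribe the next $M$ outcomes as follows. A patient allocated to $x$ has a DLT if and only if $y_x\le m_xq_x$ just before that patient. This outcome sequence has conditional probability at least $\sigma^M$. It keeps every $|y_x-m_xq_x|$ at most 1, so $D_M\le k\le3\eta M$. By the claim, the following patient receives $z$.

Suppose also that the subsequent outcomes at $z$ satisfy (15). After $i$ further patients have all received $z$,

$$D_{M+i}\le k+K+\eta i+|R_z-\theta_0|\,i\le3\eta(M+i).$$

By the claim and induction, every later patient receives $z$. The lemma holds with $p=\sigma^M/2$. ∎

### S4 Proofs of Theorems 2, 3 and 6

*Theorems 2 and 3.* Let $E$ be the event that $X_n$ is eventually constant with value in $Z$. Let $\mathcal F_n$ be generated by the first $n$ outcomes. By Lemmas 4 and 5, almost surely $\Pr(E\mid\mathcal F_n)\ge p$ for infinitely many $n$. By Lévy's zero–one law, $\Pr(E\mid\mathcal F_n)\to1_E$ almost surely. Hence $\Pr(E)=1$. ∎

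*Theorem 6.* For integers $l\ge2$, let $\mathcal K_l=\mathcal R(0,1/l)\cap[1/l,1-1/l]^k$. These sets are compact and increase with $l$. On each of them, the set of MTCs is locally constant.

Use the spacing $h_l=c_0\rho/(lk^9)$. Let $\varphi_n(R)$ be the probability, under scenario $R$, that all patients after the $n$th receive one and the same MTC. Then

$$\varphi_n(R)=\sum_{z:R_z=\theta_0}\ \sum_H\Pr\nolimits_R(H)\,P_z(H).$$

Here $H$ ranges over the $2^n$ outcome sequences, and $P_z(H)$ is the conditional probability that all later patients receive $z$.

The factor $\Pr_R(H)$ is a polynomial in $R$. The factor $P_z(H)$ depends on $R$ only through $R_z=\theta_0$. Thus $\varphi_n$ is continuous on $\mathcal K_l$. It increases pointwise to 1 by Theorem 2 or 3, and hence uniformly by Dini's theorem.

Choose a strictly increasing sequence $n_l$ with $\varphi_{n_l}\ge1-1/l$ on $\mathcal K_l$. Set $h(N)=h_l$ for $n_l\le N<n_{l+1}$. For such $N$, the PCS is at least $1-1/l$ on $\mathcal K_l$. Every scenario in the theorem belongs to $\mathcal K_l$ for all large $l$, so its PCS tends to one. ∎

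### S5 Proof of Proposition 1

Since the ordering is incorrect, either a combination above the TTL precedes the MTC, or a combination below the TTL follows it. In the first case, consider the first combination above the TTL. In the second, consider the last one below it. By (1) and uniqueness of the MTC, either case yields a label $j$ with

$$R_j<\theta_0<R_{j+1}.$$

Define $a_-<b<a_+$ by

$$\psi(j,a_-)=\theta_0,\qquad\psi(j,b)+\psi(j+1,b)=2\theta_0,\qquad\psi(j+1,a_+)=\theta_0.$$

Estimates in $(a_-,b)$ recommend $j$, and estimates in $(b,a_+)$ recommend $j+1$. Let $U_n=\ell_n'$. By concavity of the model and compactness, there is $\delta>0$ such that, for every history,

$$U_n(a_-)\ge U_n(b)+\delta n,\qquad U_n(a_+)\le U_n(b)-\delta n. \tag{16}$$

Fix a completed stage 1 history. Let $C$ bound both $|U(b)|$ at its end and the absolute contribution of one patient to the score on $[a_-,a_+]$.

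Up to a time $n_0$, prescribe a DLT whenever the current $U_n(b)$ is positive, and no DLT otherwise. A DLT lowers the score and its absence raises it, so $|U_{n_0}(b)|\le C$. This history has positive probability for every $n_0$. Condition on it, with $n_0>C/\delta$.

Let $\tau$ be the first $n\ge n_0$ with $U_n(a_-)\le0$ or $U_n(a_+)\ge0$. By (16), $\tau>n_0$. For $n_0\le n<\tau$, the estimate is in $(a_-,a_+)$, so only $j$ and $j+1$ are allocated.

Suppose that $\tau<\infty$ and $U_\tau(a_-)\le0$. Let $n$ be the last time in $[n_0,\tau)$ with $U_n(b)\ge-C$. Then $U_{n+1}(a_-)\ge\delta n-2C$, and patients $n+2,\dots,\tau$ all receive $j$. Each of them adds $-\nu(Y_i-\theta_0)$ to $U(a_-)$, where

$$\nu=-\frac{\partial_a\psi(j,a_-)}{\theta_0(1-\theta_0)}>0.$$

Consequently,

$$\sup_{n'}\sum_{i=n+2}^{n'}1\{X_i=j\}(Y_i-\theta_0)\ge\frac{\delta n-2C}{\nu}. \tag{17}$$

Since $R_j<\theta_0$, there is $\zeta>0$ with $E\,e^{\zeta(Y-\theta_0)}\le1$ for $Y\sim\mathrm{Bernoulli}(R_j)$. For fixed $n$, the exponential of $\zeta$ times the sum in (17) is then a non-negative supermartingale. By the maximal inequality, (17) has probability at most $\exp\{-\zeta(\delta n-2C)/\nu\}$.

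The sum of these bounds over $n\ge n_0$ is below $1/4$ when $n_0$ is large. The symmetric argument, using $R_{j+1}>\theta_0$, gives the same bound for an exit with $U_\tau(a_+)\ge0$. Hence $\tau=\infty$ with conditional probability at least $1/2$. On that event, the MTC is never allocated after time $n_0$. ∎
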